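# A Minimax Index Theorem for Finite-Horizon Bandits with Capacitated Arms

Claude

*Autonomous unpublished manuscript*

> Firms often experiment over many alternatives, none of which can serve more than a small share of demand. We determine the minimax regret of such problems to first order. For Gaussian bandits with a cap on the pulls of each arm, we prove a prior-free counterpart of the Gittins index theorem. Up to an explicit error, the $K$-armed minimax regret is $K$ times the value of a one-armed problem, and a greedy index policy attains it. When the optimal allocation uses many arms but a small fraction of them, and $T/K$ is large, the value has a closed form: $\sigma\sqrt{2KT/e}$ for Gaussian rewards and $\sqrt{KT/(2e)}$ for Bernoulli rewards. The regularized greedy policy of Zhou, Li, and Wang (2026) attains this value, and every policy that does so must imitate it on the hardest instances. We extend the one-armed formula to general reward classes and several knapsack constraints.

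## 1. Introduction

Sequential experiments are usually run on alternatives with limited capacity. An advertising platform learns which campaigns convert, but each campaign has bought a fixed number of impressions. A marketplace learns which providers give good service, but each provider can accept only so many jobs. In both cases the decision-maker must find enough good alternatives to cover a finite horizon, and must pay for the search along the way.

Zhou, Li, and Wang (2026) argue that a greedy rule is well suited to finite horizons. Their policy adds pseudo-successes to each empirical mean and pulls the arm with the largest score. They describe its regret as a transient cost, linear in the regularization, plus a cost of abandoning the best arm, exponentially small in the regularization. In their simulations, balancing the two terms outperforms standard algorithms. Their theory compares greedy policies with one another, and so leaves a basic question open: can a calibrated greedy rule be optimal among *all* policies?

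Regret rates cannot settle this question, because many algorithms share the same rate and the reported advantage is a modest constant factor. An answer requires the minimax regret itself. We compute it when no arm can take more than a small share of the pulls, and find that the answer is yes.

The reason is that a greedy policy behaves like a descending-price auction. Each arm is pulled until its score falls below a common price, and the price falls until the horizon is filled. When arms are small, no single arm has much influence on that price. Each arm then faces a one-armed bandit problem against an outside option, and it suffices to solve that problem.

### 1.1. Literature Review

The index theorem of Gittins (1979) reduces discounted Bayesian bandits to one-armed problems. Lagrangian relaxations extend this reduction approximately to large systems (Whittle, 1988; Weber and Weiss, 1990; Brown and Smith, 2020). These results take a prior or a transition law as given. Our guarantees hold for every vector of arm means.

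Without a prior, the classical minimax regret has order $\sqrt{KT}$ (Auer et al., 2002; Audibert and Bubeck, 2009). Sharp constants have been studied for two arms (Bather, 1983; Kobzar and Kohn, 2022) and for PAC selection (Hassidim et al., 2020). Arms with budgets appear in Chakrabarti et al. (2008), Slivkins (2013), and Combes et al. (2015). For bandits with knapsacks, Badanidiyuru et al. (2018) obtain worst-case bounds that are tight up to logarithmic factors. We know of no earlier first-order formula for the minimax regret in these budgeted models.

Our starting point is the score-minimum reduction and exponential drawdown bound of Zhou et al. (2026). Running minima also underlie the prevailing-charge argument of Weber (1992) and the analyses of greedy rules by Bayati et al. (2020) and Li et al. (2023). Simchi-Levi et al. (2022) use a bonus inversely proportional to the pull count and obtain regret $O(\sqrt{KT\log T})$. Our one-armed value weighs two worst-case regrets against each other, in the spirit of the regret frontier of Lattimore (2015).

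### 1.2. Our Contributions

First, we prove a minimax index theorem (Section 2). It gives a nonasymptotic two-sided envelope for the Gaussian minimax regret at every capacity. The upper side is attained by a fixed index that uses only an arm's own observations.

Second, we solve the calibration problem in closed form when a small fraction of the arms suffices to fill the horizon (Section 3). A constant pseudo-count is then asymptotically minimax for both Gaussian and Bernoulli rewards, and its allocation is essentially the only optimal one. We also obtain the minimax regret per arm of large knapsack problems.

Section 4 discusses what remains open. All proofs are in the electronic companion.

## 2. Minimax Regret for Capacitated Bandits

### 2.1. Problem Setup

There are $K\ge2$ arms. Arm $i$ has an unknown law with mean $\mu_i$, from a known class $\mathcal F$. It generates an i.i.d. stream $X_{i,1},X_{i,2},\ldots$, independently of the other arms. Write $S_i(k)=\sum_{j\le k}X_{i,j}$.

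Each arm is observed once at initialization, and its $k$th pull reveals $X_{i,k+1}$. Initialization is not charged, which allows the means to be unbounded. Section 3.1 removes this convention for bounded rewards.

An arm can be pulled at most $C$ times. The horizon is $T=mC$ for an integer $1\le m<K$, so the best allocation exhausts a set $\mathcal O$ of $m$ arms with the largest means. The classical bandit is the case $m=1$. Put
$$
\rho=m/K,\qquad n=T/K=\rho C .
$$
If a possibly randomized policy $\pi$ pulls arm $i$ a total of $N_i$ times, its regret is
$$
R_\pi=C\sum_{i\in\mathcal O}\mu_i-\mathbb E\sum_{i=1}^K\mu_iN_i .
$$
Let $\overline R_\pi$ be the supremum of $R_\pi$ over $\mathcal F^K$, and let $\mathfrak R=\inf_\pi\overline R_\pi$.

The *Gaussian class* is $\{\mathcal N(\mu,\sigma^2):\mu\in\mathbb R\}$ with $\sigma$ known. The *Bernoulli class* contains all Bernoulli laws, and for it we set $\sigma=1/2$. Both are $\sigma$-sub-Gaussian, meaning that $\mathbb Ee^{\lambda(X-\mu)}\le e^{\lambda^2\sigma^2/2}$ for all real $\lambda$. Throughout, $c$ and the constants in $O(\cdot)$ are absolute.

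### 2.2. Index Policies and the One-Armed Problem

An *index* assigns to the $k$th pull of arm $i$ an integrable score $I_i(k)$, computed from $X_{i,1},\ldots,X_{i,k}$. The index policy always takes the available next pull with the highest score, breaking ties toward the lowest label. We omit the subscript $i$ when discussing one arm.

The *regularized greedy policy* $\pi_\alpha$ is the policy of Zhou et al. (2026) with no pseudo-trials. Its score and running minimum are
$$
I(k)=\frac{S(k)+\alpha}{k},\qquad M^\alpha(k)=\min_{1\le j\le k}\frac{S(j)+\alpha}{j}.
$$

Now consider one arm whose pulls cost a known price $\ell$. A *stopping rule* is a number of pulls $\tau\in\{0,\ldots,C\}$ such that $\{\tau\ge k\}$ is determined by $X_1,\ldots,X_k$ and independent randomization. Its worst-case costs of abandoning a good arm and of pulling a bad arm are
$$
R_+(\tau,\ell)=\sup_{P\in\mathcal F}(\mu_P-\ell)(C-\mathbb E_P\tau),\qquad
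R_-(\tau,\ell)=\sup_{P\in\mathcal F}(\ell-\mu_P)\,\mathbb E_P\tau .
$$
Define the *one-armed value*
$$
V(\rho,\ell)=\inf_\tau\{\rho R_+(\tau,\ell)+(1-\rho)R_-(\tau,\ell)\}. \tag{1}
$$
For the Gaussian class it does not depend on $\ell$, and we write $V(\rho)$. It is attained by a regularized mean whose pseudo-count varies with the number of observations.

**Proposition 1 (One-armed calibration).** *For the Gaussian class there are $\alpha_1,\ldots,\alpha_C\in[-\infty,\infty]$, depending only on $(\sigma,C,\rho)$, with the following property. If*
$$
J(k)=\min_{1\le j\le k}\frac{S(j)+\alpha_j}{j},
$$
*then, at every price $\ell$, the rule $\#\{k\le C:J(k)\ge\ell\}$ attains (1).*

To control rare fluctuations, we give this score a ceiling and a floor. Let $\bar\alpha=\sigma\sqrt{2C\log K}$ and $\underline\alpha=\sigma\sqrt{C/K}$, and set
$$
I^\star(k)=\min\big\{M^{\bar\alpha}(k),\,\max\{J(k),F(k)\}\big\},\qquad
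F(k)=\begin{cases}M^{\underline\alpha}(k),&C\ge K,\\ X_1-\sigma\sqrt{2\log K},&C<K.\end{cases}
$$
Let $\pi^\star$ be the index policy with score $I^\star$.

### 2.3. A Two-Sided Minimax Envelope

**Theorem 2 (Minimax index theorem).** *For the Gaussian class and all $K\ge2$, $C\ge1$, and $1\le m<K$,*
$$
KV(\rho)\left(1-\frac{c}{\sqrt{m(1-\rho)}}\right)\le\mathfrak R\le\overline R_{\pi^\star}\le KV(\rho)+c\,\sigma\sqrt{KC}\,\log(KC).
$$
*If $T\ge K$, then both $\mathfrak R$ and $\overline R_{\pi^\star}$ equal*
$$
KV(\rho)\left[1+O\!\left(\frac{\log T}{(1-\rho)\sqrt m}\right)\right].
$$

The lower bound covers every policy, including those that pool data to learn the distribution of the arm means. When $\rho$ is bounded away from one and $m\gg\log^2T$, such learning has no first-order value in the worst case. The theorem involves no diffusion approximation, so it applies to a capacity of ten pulls as well as to a capacity far larger than $K$.

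### 2.4. Proof Roadmap: Clearing Prices and One-Armed Problems

An index policy takes pulls in decreasing order of their running-minimum scores. Let the *clearing price* $\Lambda$ be the running-minimum score of the last pull taken. Since $\sum_iN_i=mC$,
$$
R_\pi=\mathbb E\sum_{i\in\mathcal O}(\mu_i-\Lambda)(C-N_i)+\mathbb E\sum_{i\notin\mathcal O}(\Lambda-\mu_i)N_i. \tag{2}
$$
If $\Lambda$ were deterministic, the two sums would be at most $mR_+$ and $(K-m)R_-$. However, $\Lambda$ depends on every stream, and for arbitrary means it need not concentrate.

For the first sum, we replace $\Lambda$ by the price that would clear without arm $i$. All these replacements together misclassify at most $C$ pulls (Appendix A). For the second sum, we use the fact that $\Lambda$ is one of $KC$ scores, each of which depends on a single arm (Appendix C).

For the lower bound, we draw arms from nearly least favorable one-armed priors. A few additional arms with mean exactly $\ell$ absorb fluctuations in the number of good arms, so that the regret separates across arms.

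## 3. Calibrated Greedy Policies

### 3.1. Closed-Form Calibration

When $\rho$ is small, a constant pseudo-count suffices, and no ceiling or floor is needed. Define
$$
\alpha^\star=\sigma\sqrt{\frac{T}{2eK}},\qquad R^\star=\sigma\sqrt{\frac{2KT}{e}} .
$$
Let the *two-point prior* give each arm, independently, mean $\frac12+\delta$ with probability $\rho$ and mean $\frac12-\delta$ otherwise. Here $\delta$ is chosen so that the Kullback–Leibler divergence between the two laws is $e/n$.

**Theorem 3 (Optimality and uniqueness of regularized greedy).**

1. *For every class of $\sigma$-sub-Gaussian laws,*
$$
\overline R_{\pi_{\alpha^\star}}\le R^\star\left(1+\frac{e(1+\log m)}{2m}+\sqrt{\frac{e\log(1+n)}{n}}\right).
$$

2. *For the Gaussian class and for the Bernoulli class,*
$$
\mathfrak R\ge R^\star\left(1-2\rho\log\frac e\rho-\frac3n-\frac2{\sqrt m}\right).
$$

3. *For either of these two classes, suppose that $m$, $K/m$, and $T/K$ tend to infinity. Then $\mathfrak R\sim\overline R_{\pi_{\alpha^\star}}\sim R^\star$. Moreover, let $\pi$ be any sequence of policies with $\overline R_\pi\sim R^\star$, and run $\pi$ and $\pi_{\alpha^\star}$ on the same streams under the two-point prior. For every $\varepsilon>0$, the expected fraction of arms whose two pull counts differ by more than $\varepsilon n$ tends to zero.*

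The three quantities in Part 3 may grow at any relative speeds. The pair $(\alpha^\star,R^\star)$ is the minimizer and value of
$$
\min_{\alpha>0}\max_{y>0}\left\{K\alpha+Ty\,e^{-2\alpha y/\sigma^2}\right\}.
$$
The expression in braces is, up to the factor $(K-1)/K$, the calibration certificate of Zhou et al. (2026) for one best arm at gap $y$. With small arms, the worst case of their trade-off is therefore the minimax regret over all policies. The calibration requires neither the means nor the capacity.

*Charging the initialization.* Suppose rewards lie in $[0,1]$, $T\ge K$, and the initial observations count toward the horizon and the capacities. The lower bound remains valid, and the regret of $\pi_{\alpha^\star}$ rises by at most $K$ (Appendix D). In the regime of Part 3, the minimax regret for Bernoulli rewards, and for all rewards in $[0,1]$, is thus
$$
(1+o(1))\sqrt{KT/(2e)}\approx0.429\sqrt{KT}.
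$$

### 3.2. Several Resources and General Rewards

The one-armed formula extends to heterogeneous arms that share $d$ resources. Arm $i$ now has capacity $1\le C_i\le C$ and a class $\mathcal F_i$ of laws on $[0,1]$, dominated by some $\sigma$-finite measure. Each pull consumes a known vector $a_i\in[0,1]^d$, and each resource has budget $B=\gamma KC$ with $0<\gamma\le1$. A policy may stop at any time, and its pull counts must lie in
$$
\mathcal P=\Big\{x\in\mathbb R^K:0\le x_i\le C_i,\ \sum_ix_ia_i\le B\mathbf 1\Big\}.
$$
Regret is measured against $\mathrm{OPT}=\max_{x\in\mathcal P}\mu\cdot x$.

Let $V_i$ be the value (1) for $(\mathcal F_i,C_i)$, and let $\mathcal Q=\{p\ge0:\|p\|_1\le1/\gamma\}$. Define
$$
\mathcal V=\sup_{p\in\mathcal Q,\ x\in\mathcal P}\left\{\sum_iV_i\Big(\frac{x_i}{C_i},\,p\cdot a_i\Big)-p\cdot\Big(B\mathbf 1-\sum_ix_ia_i\Big)\right\}.
$$

**Theorem 4 (Minimax regret with knapsacks).** *The minimax regret of this problem satisfies*
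$$
|\mathfrak R-\mathcal V|\le c\,\gamma^{-1}C\sqrt{dK\log(2dK)} .
$$
*Suppose further that the arms are Bernoulli and that one constraint is a horizon, $\sum_ix_i\le T$. Let $x^\circ$ maximize $\sum_i\sqrt{x_i}$ over $\mathcal P$. If $\sum_ix_i^\circ=T$, $\min_ix_i^\circ\to\infty$, and $\max_ix_i^\circ/C_i\to0$, then*
$$
\mathcal V\sim\sum_i\sqrt{x_i^\circ/(2e)} .
$$

For fixed $C$, $d$, and $\gamma$, this determines the minimax regret per arm as $K\to\infty$. The policy here is not an index policy. It visits the arms in random order, solves a one-armed problem at the current resource prices, and updates those prices.

## 4. Conclusion

When arms are small, a finite-horizon minimax bandit problem separates into one-armed problems. For Gaussian rewards, a greedy policy on a suitably regularized mean attains the resulting value. When few arms are needed, the simplest such policy is optimal for Bernoulli rewards as well, and its allocation is forced.

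The first-order results require many arms in the optimal allocation. The upper bound of Theorem 3 holds for the classical case $m=1$, but we do not determine the sharp constant there. We also leave open horizon-free calibration, and whether an index policy attains the Bernoulli value at every $\rho$.

## References

Agrawal, S. and Devanur, N. R. (2015). Fast algorithms for online stochastic convex programming. *SODA*.

Audibert, J.-Y. and Bubeck, S. (2009). Minimax policies for adversarial and stochastic bandits. *COLT*.

Auer, P., Cesa-Bianchi, N., Freund, Y., and Schapire, R. E. (2002). The nonstochastic multiarmed bandit problem. *SIAM J. Comput.*, 32.

Badanidiyuru, A., Kleinberg, R., and Slivkins, A. (2018). Bandits with knapsacks. *J. ACM*, 65.

Balseiro, S. R., Lu, H., and Mirrokni, V. (2023). The best of many worlds: Dual mirror descent for online allocation problems. *Oper. Res.*, 71.

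Bather, J. A. (1983). The minimax risk for the two-armed bandit problem. In *Mathematical Learning Models: Theory and Algorithms*. Springer.

Bayati, M., Hamidi, N., Johari, R., and Khosravi, K. (2020). The unreasonable effectiveness of greedy algorithms in multi-armed bandit with many arms. *NeurIPS*.

Bradt, R. N., Johnson, S. M., and Karlin, S. (1956). On sequential designs for maximizing the sum of $n$ observations. *Ann. Math. Statist.*, 27.

Brown, D. B. and Smith, J. E. (2020). Index policies and performance bounds for dynamic selection problems. *Management Sci.*, 66.

Chakrabarti, D., Kumar, R., Radlinski, F., and Upfal, E. (2008). Mortal multi-armed bandits. *NeurIPS*.

Combes, R., Jiang, C., and Srikant, R. (2015). Bandits with budgets: Regret lower bounds and optimal algorithms. *SIGMETRICS*.

Fan, K. (1953). Minimax theorems. *Proc. Natl. Acad. Sci.*, 39.

Garivier, A., Ménard, P., and Stoltz, G. (2019). Explore first, exploit next: The true shape of regret in bandit problems. *Math. Oper. Res.*, 44.

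Gittins, J. C. (1979). Bandit processes and dynamic allocation indices. *J. R. Stat. Soc. B*, 41.

Hassidim, A., Kupfer, R., and Singer, Y. (2020). An optimal elimination algorithm for learning a best arm. arXiv:2006.11647.

Hoeffding, W. (1963). Probability inequalities for sums of bounded random variables. *J. Amer. Statist. Assoc.*, 58.

Kobzar, V. A. and Kohn, R. V. (2022). A PDE-based analysis of the symmetric two-armed Bernoulli bandit. arXiv:2202.05767.

Lattimore, T. (2015). The Pareto regret frontier for bandits. *NeurIPS*.

Li, Z., Fan, W., and Hong, L. J. (2023). The (surprising) sample optimality of greedy procedures for large-scale ranking and selection. arXiv:2303.02951.

Simchi-Levi, D., Zheng, Z., and Zhu, F. (2022). A simple and optimal policy design with safety against heavy-tailed risk for stochastic bandits. arXiv:2206.02969.

Slivkins, A. (2013). Dynamic ad allocation: Bandits with budgets. arXiv:1306.0155.

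Sobel, M. (1953). An essentially complete class of decision functions for certain standard sequential problems. *Ann. Math. Statist.*, 24.

Wald, A. and Wolfowitz, J. (1948). Optimum character of the sequential probability ratio test. *Ann. Math. Statist.*, 19.

Weber, R. (1992). On the Gittins index for multiarmed bandits. *Ann. Appl. Probab.*, 2.

Weber, R. and Weiss, G. (1990). On an index policy for restless bandits. *J. Appl. Probab.*, 27.

Whittle, P. (1988). Restless bandits: Activity allocation in a changing world. *J. Appl. Probab.*, 25A.

Zhou, K., Li, M. L., and Wang, K. (2026). The greedy advantage in finite-horizon bandits. arXiv:2607.29375.

Zinkevich, M. (2003). Online convex programming and generalized infinitesimal gradient ascent. *ICML*.

---

# Electronic Companion

Besides Wald's identity and the Berry–Esseen and Donsker theorems, we use the following standard facts.

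- **Ville's inequality.** A nonnegative supermartingale started at one reaches level $z$ with probability at most $1/z$.
- **Hoeffding (1963).** A centered sum $Y$ of $q$ independent terms, each ranging in an interval of length $b$, satisfies $\mathbb Ee^{\lambda Y}\le e^{\lambda^2qb^2/8}$. The same holds for sampling without replacement.
- **Maximal bound.** If $\mathbb Ee^{\lambda Y_j}\le e^{\lambda^2v/2}$ for all $\lambda>0$ and $j\le q$, then $\mathbb E\max_jY_j\le\sqrt{2v\log q}$.
- **Minimax theorem (Fan, 1953).** Let $X$ be compact and convex, and let $Y$ be convex. If a real function $f$ is convex and lower semicontinuous in $x$ and concave in $y$, then $\min_x\sup_yf=\sup_y\min_xf$.

## A. Score Minima and the Clearing Price

Fix an index. Put $M_i(k)=\min_{j\le k}I_i(j)$ and $L_i=\mu_i-M_i(C)$. Call the $KC$ pairs $(i,k)$ *units*. Rank them by decreasing $M_i(k)$, breaking ties by smaller $i$ and then smaller $k$. Let $\Lambda$ be the value of $M$ at the unit of rank $T$.

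**Lemma A.1 (Ranking).** *The index policy takes the units in rank order.*

*Proof.* Suppose the policy takes $(i,k)$ while another arm has next unit $(j,l)$. Choose $k'\le k$ with $I_i(k')=M_i(k)$. When $(i,k')$ was taken, arm $j$ had a next unit $(j,l')$ with $l'\le l$. Hence
$$
M_i(k)=I_i(k')\ge I_j(l')\ge M_j(l),
$$
and equality throughout forces $i<j$. Thus $(i,k)$ ranks first among the remaining units. ∎

**Lemma A.2 (Removing one arm).** *For every index policy,*
$$
\mathbb E\sum_{i\in\mathcal O}(\mu_i-\Lambda)(C-N_i)\le\sum_{i\in\mathcal O}\sup_{y>0}\,y\sum_{k=1}^C\mathbb P\big(M_i(k)\le\mu_i-y\big)+C\,\mathbb E\max_{i\in\mathcal O}(L_i)_+ .
$$

*Proof.* By Lemma A.1, the left side charges $\mu_i-\Lambda$ to each unit $(i,k)$ with $i\in\mathcal O$ and rank greater than $T$. At most $C$ of these units have rank at most $T+C$. Each has $M_i(k)\le\Lambda$, so its charge is at most $L_i$.

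For the remaining units, let $\Lambda_i$ be the value of the $T$th unit among the arms other than $i$. This unit exists because $m<K$, and $\Lambda_i$ is independent of stream $i$. Its overall rank lies in $[T,T+C]$. Therefore $\Lambda_i\le\Lambda$, and every unit $(i,k)$ of rank greater than $T+C$ satisfies $M_i(k)\le\Lambda_i$. The charge of such a unit is at most
$$
(\mu_i-\Lambda_i)_+\mathbf 1\{M_i(k)\le\Lambda_i\}.
$$
Sum over $k$ and condition on $\Lambda_i$. ∎

## B. One-Armed Estimates

For a nonincreasing score $I$, write $D_I(\ell)=\#\{k\le C:I(k)\ge\ell\}$. This is a stopping rule. Let $W(k)=S(k)-k\mu$ and $L^\alpha=\mu-M^\alpha(C)$. Directly from the definition of $M^\alpha$, for $\alpha>0$,
$$
(\ell-\mu)k\le\alpha+W(k)\qquad\text{if }k=0\text{ or }M^\alpha(k)\ge\ell. \tag{B.1}
$$

**Lemma B.1 (Regularized means).** *Let the rewards be $\sigma$-sub-Gaussian and let $\alpha>0$.*

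1. *For $y>0$, $\mathbb P(L^\alpha\ge y)\le e^{-2\alpha y/\sigma^2}$. For any $q$ arms, $\mathbb E\max_i(L_i^\alpha)_+\le\sigma^2(1+\log q)/(2\alpha)$.*
2. *Every stopping rule satisfies $\mathbb EW(\tau)\le\sigma\sqrt{2\log(1+\mathbb E\tau)}$. For rewards in $[0,1]$, also $\mathbb EW(\tau)\le1$.*
3. *The rule $D_{M^\alpha}(\ell)$ has $R_+\le\sigma^2C/(2e\alpha)$ and $R_-\le\alpha+\sigma\sqrt{2\log(1+C)}$. For rewards in $[0,1]$, also $R_-\le\alpha+1$.*

*Proof.* The event $L^\alpha\ge y$ requires $-W(k)-ky\ge\alpha$ for some $k$. Apply Ville's inequality to the supermartingale $\exp\{2y(-W(k)-ky)/\sigma^2\}$. Integrating $\min\{1,qe^{-2\alpha y/\sigma^2}\}$ over $y>0$ completes Part 1.

The event $\{\tau+1\ge k\}$ is independent of $X_k$. Thus $\mathbb EW(\tau+1)=0$, and $\mathbb EW(\tau)=\mathbb E[\mu-X_{\tau+1}]$. This is at most one for rewards in $[0,1]$. In general, Jensen's inequality gives
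$$
e^{\lambda\mathbb EW(\tau)}\le\mathbb E\sum_{k\le\tau+1}e^{\lambda(\mu-X_k)}\le(1+\mathbb E\tau)e^{\lambda^2\sigma^2/2}.
$$
Optimizing over $\lambda>0$ proves Part 2.

For Part 3, use $C-D_{M^\alpha}(\ell)\le C\,\mathbf 1\{L^\alpha\ge\mu-\ell\}$ and $\sup_{y>0}ye^{-2\alpha y/\sigma^2}=\sigma^2/(2e\alpha)$ to bound $R_+$. Use (B.1) and Part 2 to bound $R_-$. ∎

**Lemma B.2 (Least favorable priors).** *If $\mathcal F$ is dominated, the infimum in (1) is attained, and*
$$
V(\rho,\ell)=\sup_{\Pi_+,\Pi_-}\min_\tau\left\{\rho\!\int(\mu_P-\ell)(C-\mathbb E_P\tau)\,d\Pi_++(1-\rho)\!\int(\ell-\mu_P)\,\mathbb E_P\tau\,d\Pi_-\right\},
$$
*where $\Pi_\pm$ range over finitely supported priors on $\mathcal F$.*

*Proof.* Represent a rule by the functions $\varphi_k=\mathbb P(\tau\ge k\mid X_1,\ldots,X_k)$. They satisfy $1\ge\varphi_1\ge\cdots\ge\varphi_C\ge0$. Conversely, any such family is realized by $\tau=\#\{k:U\le\varphi_k\}$ with $U$ uniform on $[0,1]$.

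If $\nu$ is a dominating probability measure, these families form a convex, weak\* compact subset of $\prod_kL^\infty(\nu^{\otimes k})$. Each map $\varphi\mapsto\mathbb E_P\tau=\sum_k\mathbb E_P\varphi_k$ is affine and continuous. The minimax theorem gives both claims. ∎

*Proof of Proposition 1.* Threshold structure of this kind is classical (Sobel, 1953; Bradt et al., 1956), and we give a direct argument. By scaling and translation, take $\sigma=1$ and $\ell=0$. Let $\tau$ attain (1), and let $\mathbb P_\theta$ denote the law under mean $\theta$. Since $S(k)$ has no atoms, we can choose the $\alpha_k$ successively so that $\tau'=D_J(0)$ satisfies
$$
\mathbb P_0(\tau'\ge k)=\mathbb P_0(\tau\ge k)=:q_k .
$$

Let $\nu_k$ and $\nu_k'$ be the subprobability laws of $S(k)$ under $\mathbb P_0$ on $\{\tau\ge k\}$ and $\{\tau'\ge k\}$. We claim that $\nu'_k[x,\infty)\ge\nu_k[x,\infty)$ for all $x$. This holds for $k=0$, and convolution with $G=\mathcal N(0,1)$ preserves it. Since $\tau'$ keeps the highest values of $S(k)$, induction gives
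$$
\nu_k'[x,\infty)=\min\{q_k,(\nu'_{k-1}*G)[x,\infty)\}\ge\min\{q_k,(\nu_{k-1}*G)[x,\infty)\}\ge\nu_k[x,\infty).
$$

Now $\mathbb P_\theta(\tau\ge k)=\int e^{\theta s-k\theta^2/2}\,\nu_k(ds)$, and likewise for $\tau'$. The two measures have equal mass, so $\mathbb E_\theta\tau'\ge\mathbb E_\theta\tau$ for $\theta>0$, with the reverse inequality for $\theta<0$. Neither $R_+$ nor $R_-$ increases when $\tau$ is replaced by $\tau'$. ∎

The next lemma is a quantitative form of the optimality of the sequential probability ratio test (Wald and Wolfowitz, 1948). The use of a fraction of pulls as a test function follows Garivier et al. (2019).

Let $P_\pm$ be the Gaussian or Bernoulli laws with means $\frac12\pm\delta$, and let $\iota$ be their Kullback–Leibler divergence. In both cases the likelihood ratio of $P_+$ to $P_-$ is
$$
Z_k=\exp\{(\iota/\delta)(S(k)-k/2)\}.
$$
Let $\rho\in(0,1)$, $n=\rho C$, and $\psi(z)=z-1-\log z\ge0$. For a stopping rule $\tau$, put $\phi=1-\tau/C$ and
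$$
u=\mathbb E_-\tau,\qquad v=\mathbb E_+\phi,\qquad r=\delta[(1-\rho)u+nv],\qquad s=\mathbb E_-[\phi\,\psi(eZ_{\tau+1})].
$$
Note that $r\le\rho R_+(\tau,\frac12)+(1-\rho)R_-(\tau,\frac12)$, so lower bounds on $r$ apply to $V(\rho,\frac12)$.

**Lemma B.3 (Two-point bound).** *If $\iota=e/n$ and $\eta=e^{-1}\rho\log(e/\rho)$, then every stopping rule satisfies*
$$
r\ge\frac{n\delta}{e}\cdot\frac{1-\rho}{1+\eta}\Big(2-\rho-\frac en+s\Big), \tag{B.2}
$$
$$
r\ge\sigma\sqrt{2n/e}\,\Big(1-2\rho\log\frac e\rho-\frac3n\Big). \tag{B.3}
$$
*For the Gaussian class and $n\ge1$, also $V(\rho)\ge(1-\rho)\sigma\sqrt n/(4e)$.*

*Proof.* Write $Z=Z_{\tau+1}$. Then $\mathbb E_-Z=1$, $\mathbb E_-[\phi Z]=v$, and $\mathbb E_-[-\log Z]=\iota(u+1)$. Expanding $\psi$ gives
$$
\phi\psi(eZ)+(1-\phi)\psi(\rho Z)=-\log Z+e\phi Z+\rho(1-\phi)Z-2+(1-\phi)\log(e/\rho).
$$
Take expectations, drop the second term on the left, and use $1/C=\rho/n$. For any value of $\iota$, we obtain
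$$
u\Big(\iota+\frac{\rho\log(e/\rho)}{n}\Big)+ev\ge2-\rho-\iota+s. \tag{B.4}
$$
For $\iota=e/n$, the left side is $(e/n)[(1+\eta)u+nv]$, which proves (B.2).

For Gaussian laws, $\iota=2\delta^2/\sigma^2$. For Bernoulli laws, $\iota=4\delta\operatorname{artanh}(2\delta)$ lies between $8\delta^2$ and $8\delta^2/(1-4\delta^2)$. In both cases $\iota=e/n$ implies
$$
\Big(1-\frac e{4n}\Big)\sigma\sqrt{\frac e{2n}}\le\delta\le\sigma\sqrt{\frac e{2n}}. \tag{B.5}
$$
Inequality (B.3) is trivial when its right side is negative. Otherwise it follows from (B.2) and (B.5), because $\frac32\rho+\eta\le2\rho\log(e/\rho)$ and $3e/4\le3$.

For the last claim, take $\iota=1/(2n)$, so that $\delta=\sigma/(2\sqrt n)$. Since $\rho\log(e/\rho)\le1$, inequality (B.4) gives $e(u/n+v)\ge\frac12$. Hence $r\ge(1-\rho)\delta n/(2e)$. ∎

Our lower bounds use one further observation. Under any $K$-armed policy, $N_i$ is a stopping rule for stream $i$, with the other streams and the policy's own randomness serving as its randomization.

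## C. Proof of Theorem 2

By scaling, take $\sigma=1$. Write $\mathcal L=\log(KC)$.

### C.1. Upper Bound

*Step 1. The ceiling and floor cost little.* Let $D=D_{I^\star}$. Write $R_\pm^\star$ and $R_\pm^J$ for the one-armed regrets of $D$ and $D_J$, which do not depend on the price. Since
$$
D=\min\{D_{M^{\bar\alpha}},\max\{D_J,D_F\}\},
$$
we have $C-D\le(C-D_J)+(C-D_{M^{\bar\alpha}})$ and $D\le D_J+D_F$.

Ville's inequality gives, for either sign and $x>0$,
$$
\mathbb P\Big(\max_{k\le C}\pm W(k)\ge x\Big)\le e^{-x^2/(2C)}. \tag{C.1}
$$
For $y>0$, the probability $\mathbb P(L^{\bar\alpha}\ge y)$ is therefore at most $1/K$. It is also at most $e^{-2\bar\alpha y}$, and hence at most $e^{-\bar\alpha y}/\sqrt K$. Thus
$$
R_+^\star\le R_+^J+\frac{C}{e\bar\alpha\sqrt K}\le R_+^J+\sqrt{C/K}.
$$

If $C\ge K$, Lemma B.1 bounds $R_-(D_F)$ by $\sqrt{C/K}+\sqrt{2\log(1+C)}$. If $C<K$, then
$$
R_-(D_F)\le\sup_{y>0}Cy\,e^{-(y+\sqrt{2\log K})^2/2}\le C/K .
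$$
In both cases $R_-^\star\le R_-^J+O(\mathcal L\sqrt{C/K})$. By Proposition 1,
$$
mR_+^\star+(K-m)R_-^\star\le KV(\rho)+O(\mathcal L\sqrt{KC}). \tag{C.2}
$$

*Step 2. Arms in $\mathcal O$.* The scores $I^\star(k)$ are nonincreasing and have no atoms. Lemma A.2 therefore bounds the first sum in (2) by $mR_+^\star+C\,\mathbb E\max_i(L_i)_+$. Since $I^\star\ge\min\{M^{\bar\alpha},F\}$,
$$
(L_i)_+\le(L_i^{\bar\alpha})_++(\mu_i-F_i(C))_+ .
$$
By Lemma B.1, the expected maximum of the first term is $O(\mathcal L/\sqrt C)$. That of the second is $O(\mathcal L\sqrt{K/C})$ if $C\ge K$. If $C<K$, it is $O(\sqrt{\mathcal L})$ by the maximal bound. In both cases,
$$
C\,\mathbb E\max_i(L_i)_+=O(\mathcal L\sqrt{KC}).
$$

*Step 3. Arms outside $\mathcal O$.* Put $g_i(\ell)=(\ell-\mu_i)_+D_i(\ell)$. Lemma A.1 gives $(\Lambda-\mu_i)N_i\le g_i(\Lambda)$. Let $W_i^*=\max_{0\le k\le C}W_i(k)$. The ceiling and (B.1) give $g_i(\ell)\le\bar\alpha+W_i^*$ for all $\ell$. Hence
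$$
g_i\le\bar g_i+(W_i^*-\bar\alpha)_+,\qquad \bar g_i:=\min\{g_i,2\bar\alpha\}.
$$
Integrating (C.1) shows that $\sum_i\mathbb E(W_i^*-\bar\alpha)_+\le C/\bar\alpha$.

The price $\Lambda$ equals $I_j^\star(k)$ for some unit $(j,k)$, so
$$
\sum_{i\notin\mathcal O}\bar g_i(\Lambda)\le2\bar\alpha+\max_{j,k}Y_{jk},\qquad
Y_{jk}:=\sum_{i\notin\mathcal O,\ i\ne j}\bar g_i\big(I^\star_j(k)\big).
$$
Given stream $j$, the terms of $Y_{jk}$ are independent, lie in $[0,2\bar\alpha]$, and have means at most $R_-^\star$. Hoeffding's bound and the maximal bound give
$$
\mathbb E\max_{j,k}Y_{jk}\le(K-m)R_-^\star+\bar\alpha\sqrt{2K\mathcal L}.
$$
The second sum in (2) is thus at most $(K-m)R_-^\star+O(\mathcal L\sqrt{KC})$. Together with Step 2 and (C.2), this proves the upper bound.

### C.2. Lower Bound

Let $b=\sqrt{m(1-\rho)}$, so that $K\ge4b^2$. We may assume that $b$ exceeds a large absolute constant, since otherwise the claim is trivial for large $c$.

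Fix $\varepsilon>0$, and take priors $\Pi_\pm$ from Lemma B.2, at price zero, with value at least $V(\rho)-\varepsilon$. We may assume that $\Pi_+$ is supported on nonnegative means and $\Pi_-$ on nonpositive means. Indeed, moving any other mass to mean zero does not decrease the risk of any rule.

Give $w=\lceil b\rceil$ arms mean zero, and call the others *active*. Independently for each active arm, assign the label $+$ with probability $\rho$ and the label $-$ otherwise, and draw its law from the corresponding prior. Let $H$ count the labels $+$, and let $E=\{m-w\le H\le m\}$.

On $E$, an optimal allocation exhausts the arms labeled $+$ and fills the horizon with mean-zero arms. The regret is then the expectation of $\sum_{i\text{ active}}\xi_i$, where
$$
\xi_i=\begin{cases}\mu_i(C-N_i),&\text{label }+,\\-\mu_iN_i,&\text{label }-.\end{cases}
$$
Every $\xi_i$ is nonnegative.

Let $H_i$ count the labels $+$ on active arms other than $i$, and let $E_i=\{m-w\le H_i\le m-1\}$. Then $E_i\subseteq E$, and $E_i$ is independent of the label, law, and stream of arm $i$. Conditioning on the other arms gives
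$$
\mathbb E[\xi_i\mathbf 1_E]\ge\mathbb E[\xi_i\mathbf 1_{E_i}]\ge(V(\rho)-\varepsilon)\,\mathbb P(E_i).
$$
Use the prior conditioned on $E$, and let $\varepsilon\downarrow0$. This yields
$$
\mathfrak R\ge(K-w)V(\rho)\,\frac{\mathbb P(E_i)}{\mathbb P(E)} .
$$

The variable $H_i$ is binomial, with mean $m-(w+1)\rho\in[m-w-1,m]$ and variance in $[b^2/2,b^2]$. By the Berry–Esseen theorem, its atoms are $O(1/b)$ and $\mathbb P(E_i)\ge1/4$. On $E\setminus E_i$ we have $H_i\in\{m-w-1,m\}$, so $\mathbb P(E_i)/\mathbb P(E)\ge1-O(1/b)$. Since also $w/K=O(1/b)$, the lower bound follows.

Finally, if $T\ge K$, then $\mathcal L\le2\log T$, and Lemma B.3 gives $KV(\rho)\ge(1-\rho)\sqrt{mKC}/(4e)$. This proves the relative form of the envelope. ∎

## D. Proof of Theorem 3

*Part 1.* By Lemmas A.2 and B.1, the first sum in (2) for $\pi_\alpha$ is at most
$$
\frac{\sigma^2T}{2e\alpha}+\frac{\sigma^2C(1+\log m)}{2\alpha}.
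$$
By Lemma A.1 and (B.1), $(\Lambda-\mu_i)N_i\le\alpha+W_i(N_i)$ on every path. Lemma B.1 and the concavity of $x\mapsto\sqrt{\log(1+x)}$ then bound the second sum by
$$
K\alpha+K\sigma\sqrt{2\log(1+n)} .
$$
At $\alpha=\alpha^\star$, both $K\alpha$ and $\sigma^2T/(2e\alpha)$ equal $R^\star/2$. Collecting terms proves Part 1.

*Part 2.* Under the two-point prior, let $H$ be the number of arms with the larger mean. The best allocation earns $T/2+\delta C(H-|H-m|)$. Let $\tau$ be the pull count of a uniformly chosen arm. It is a stopping rule for that arm's stream. In the notation of Lemma B.3, the Bayes regret equals $Kr-\delta C\,\mathbb E|H-m|$. Since $\mathbb E|H-m|\le\sqrt m$, inequality (B.5) gives
$$
\overline R_\pi\ge Kr-\frac{e}{2\sqrt m}R^\star . \tag{D.1}
$$
Now apply (B.3).

*Part 3.* Parts 1 and 2 give the asymptotic value. Suppose that $\overline R_\pi\sim R^\star$. By (D.1) and (B.5),
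$$
r\le(1+o(1))\,2n\delta/e .
$$
This forces $s\to0$ in (B.2). It also forces $u=O(n)$, so that $\mathbb E_-[1-\phi]=O(\rho)\to0$. Since $\psi$ vanishes only at one and diverges at zero and infinity,
$$
\log Z_{\tau+1}\to-1\quad\text{in }\mathbb P_-\text{-probability}. \tag{D.2}
$$

Let $\kappa(a)=\min\{k:\log Z_k\le-a\}$, and fix $0<h<1$. By (D.2), $\mathbb P_-(\tau+1<\kappa(1-h))\to0$.

The event $\{\tau+1\ge\kappa(1+2h)\}$ is determined by the randomization and by the stream up to time $\kappa(1+2h)$. From that time on, Ville's inequality shows that $Z$ stays below $e^{-1-h}$ with conditional probability at least $1-e^{-h}$. Therefore
$$
(1-e^{-h})\,\mathbb P_-\big(\tau+1\ge\kappa(1+2h)\big)\le\mathbb P_-(\log Z_{\tau+1}\le-1-h)\to0 .
$$
Thus $\tau+1\in[\kappa(1-h),\kappa(1+2h)]$ with probability tending to one. The same holds for $\pi_{\alpha^\star}$, with the same interval.

Under $\mathbb P_-$, Donsker's theorem shows that $\log Z_{\lfloor nt\rfloor}$ converges to a Brownian motion with drift $-e$ and variance $2e$ per unit time. The length of the interval, divided by $n$, converges in law to the first passage time of this motion to $-3h$. That time tends to zero in probability as $h\downarrow0$. Since the chosen arm has law $P_-$ with probability $1-\rho\to1$, Part 3 follows. ∎

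*Charged initialization.* A policy can ignore free observations, so Part 2 remains valid. After its $K$ initial pulls, the charged version of $\pi_\alpha$ takes the $T-K$ best-ranked units with $k<C$. At most $K$ units have $k=C$, so the units taken are among the first $T$ overall. Its pull counts therefore satisfy $N_i'\le N_i+1$. Both vectors sum to $T$, and for means in $[0,1]$,
$$
\sum_i\mu_i(N_i-N_i')\le\sum_i(N_i-N_i')_+=\sum_i(N_i'-N_i)_+\le K .
$$

## E. Proof of Theorem 4

Write $Ax=\sum_ix_ia_i$.

*Step 1. Lower bound.* Fix $p\in\mathcal Q$ and $x\in\mathcal P$. Label the arms independently, giving arm $i$ the label $+$ with probability $x_i/C_i$. Draw its law from the corresponding nearly least favorable prior of Lemma B.2 at price $p\cdot a_i$.

Set $z_i=C_i$ for the label $+$ and $z_i=0$ otherwise, and let $\xi=\max_j((Az)_j-B)_+$. Since $\mathbb Ez=x$, Hoeffding's bound and the maximal bound give $\mathbb E\xi\le C\sqrt{K\log(d+1)/2}$. The vector $zB/(B+\xi)$ is feasible and $\mu\cdot z\le KC$, so $\mathrm{OPT}\ge\mu\cdot z-\xi/\gamma$.

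Every policy satisfies $AN\le B\mathbf 1$. Hence
$$
\mathbb E[\mu\cdot(z-N)]\ge\sum_i\mathbb E[(\mu_i-p\cdot a_i)(z_i-N_i)]-p\cdot(B\mathbf 1-Ax).
$$
The $i$th term is at least $V_i(x_i/C_i,p\cdot a_i)$, up to an arbitrarily small error. Taking the supremum over $(p,x)$ proves the lower bound.

*Step 2. Stopping rules at fixed prices.* Fix $p\in\mathcal Q$. The function
$$
\sum_i\Big[\frac{x_i}{C_i}R_+(\tau_i,p\cdot a_i)+\Big(1-\frac{x_i}{C_i}\Big)R_-(\tau_i,p\cdot a_i)\Big]-p\cdot(B\mathbf 1-Ax)
$$
is affine in $x$. It is finite, convex, and lower semicontinuous in the rules, represented as in Lemma B.2. By the minimax theorem, there are rules $\tau_i^p$ for which it is at most $\mathcal V$ on all of $\mathcal P$.

For the true instance, define
$$
f_i(p)=(\mu_i-p\cdot a_i)\,\mathbb E\tau_i^p+\frac BK\|p\|_1 ,
$$
so that $|f_i(p)|\le3C/\gamma$. Taking $x$ to be an optimal allocation gives
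$$
\frac1K\sum_if_i(p)\ge f_*:=\frac{\mathrm{OPT}-\mathcal V}{K}. \tag{E.1}
$$
The case $p=0$ shows that $f_*\le C$.

*Step 3. The policy.* We update prices by the dual-descent method for online allocation (Agrawal and Devanur, 2015; Balseiro et al., 2023). Visit the arms in a uniformly random order $i_1,\ldots,i_K$, starting from $p_1=0$.

Before each visit, stop if some resource has fewer than $C$ units left. Otherwise round each coordinate of $p_t$ down to a multiple of $1/(\gamma dK)$, obtaining $\hat p_t\in\mathcal Q$. Run $\tau_{i_t}^{\hat p_t}$ and set
$$
g_t=N_{i_t}a_{i_t}-\frac BK\mathbf 1,\qquad p_{t+1}=\operatorname{Proj}_{\mathcal Q}\Big(p_t+\frac{g_t}{\gamma C\sqrt{dK}}\Big).
$$
This policy is feasible, and $\|g_t\|_\infty\le C$. Let $\kappa$ be the number of arms visited.

The online gradient bound (Zinkevich, 2003) states that, with step size $\zeta$, every $p\in\mathcal Q$ satisfies
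$$
\sum_{t\le\kappa}(p-p_t)\cdot g_t\le\frac{\|p\|_2^2}{2\zeta}+\frac\zeta2\sum_{t\le\kappa}\|g_t\|_2^2 .
$$
Here the right side is at most $\gamma^{-1}C\sqrt{dK}$. Replacing $p_t$ by $\hat p_t$ costs at most $C/\gamma$ in total.

If $\kappa=K$, compare with $p=0$. If $\kappa<K$, some resource $j$ has consumption above $B-C$, and we compare with the vector that puts price $1/\gamma$ on $j$ alone. In both cases,
$$
\sum_{t\le\kappa}\hat p_t\cdot g_t\ge(K-\kappa)C-3\gamma^{-1}C\sqrt{dK}. \tag{E.2}
$$

*Step 4. Upper bound.* The event $\{t\le\kappa\}$ and the price $\hat p_t$ are determined before arm $i_t$ is drawn. Hence
$$
\mathbb E\sum_i\mu_iN_i=\mathbb E\sum_{t\le\kappa}\big[f_{i_t}(\hat p_t)+\hat p_t\cdot g_t\big].
$$
Given the past, $i_t$ is uniform on the $K-t+1$ unvisited arms. Let $\epsilon_t$ be the largest absolute difference, over all rounded prices $p$, between the average of $f_i(p)$ on these arms and its average on all arms. There are at most $(dK+1)^d$ rounded prices. Hoeffding's bound for sampling without replacement and the maximal bound give
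$$
\mathbb E\epsilon_t\le c\,\frac C\gamma\sqrt{\frac{d\log(2dK)}{K-t+1}} .
$$
By (E.1) and (E.2), the expected reward is at least
$$
\mathbb E[\kappa f_*+(K-\kappa)C]-c\,\gamma^{-1}C\sqrt{dK\log(2dK)} .
$$
Since $f_*\le C$, the first term is at least $Kf_*=\mathrm{OPT}-\mathcal V$. This proves the upper bound.

*Step 5. The closed form.* For $x_i>0$, Lemma B.1 with $\sigma=1/2$ and $\alpha=\sqrt{x_i/(8e)}$ gives
$$
V_i(x_i/C_i,\ell)\le\sqrt{x_i/(2e)}+1
$$
at every price. For $x_i=0$, the rule $\tau=0$ gives the same bound. Thus $\mathcal V\le\sum_i\sqrt{x_i^\circ/(2e)}+K$.

Conversely, every pull consumes $B/T$ units of the horizon resource. Put price $T/(2B)\le1/\gamma$ on that resource and zero on the others. Then $p\cdot a_i=\frac12$ for all $i$, and $p\cdot(B\mathbf 1-Ax^\circ)=0$. Applying (B.3) to each arm, with $n=x_i^\circ$ and $\rho=x_i^\circ/C_i$, gives
$$
\mathcal V\ge(1-o(1))\sum_i\sqrt{x_i^\circ/(2e)} .
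$$
Because $\min_ix_i^\circ\to\infty$, the additive term $K$ in the upper bound is negligible. ∎
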